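\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem*{rk}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\geor}{\mathrm{ge}^{\mathrm{or}}}
\newcommand{\gese}{\mathrm{ge}^{\mathrm{se}}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Nonlinear Optimal Recovery of Linear Functionals\\ under Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
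\maketitle

\begin{abstract}
We study the expected worst-case error, in the sense of Foucart and Paouris, for estimating a linear functional over a symmetric convex model set from data with log-concave noise. Linear maps turn out not to be near-optimal in general, and we determine what replaces them. For hyperellipsoids and every log-concave noise, the minimal error equals, up to absolute constants, the Bayes error under a Gaussian prior, and an averaged posterior mean is optimal within a factor $15$ in mean square. For arbitrary symmetric convex sets, the minimal error is controlled by that of a deterministic problem whose noise lies in the random ellipsoid of observed information. This bound is sharp for self-concordant noise, and it gives the minimal error for uniform noise up to one logarithm. By contrast, for the usual statistical risk, no efficient estimator is near-optimal even on hyperellipsoids, unless planted cliques can be detected efficiently.
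\end{abstract}

\noindent{\it Key words and phrases:} Optimal recovery, log-concavity, Gaussian priors, optimal transport.

\noindent{\it AMS classification:} 41A65, 62C20, 49Q22.

\section{Introduction}

We wish to estimate the value $Q(f)$ of a linear functional at an element $f$ of a real vector space $F$. Two things are known about $f$:
\begin{itemize}
\item it lies in a symmetric and convex model set $\cK\subseteq F$;
\item it produced the data $y=\La f+e$, where $\La:F\to\bR^m$ is linear and the random vector $e\in\bR^m$ has a known log-concave density $\pi=\exp(-V)$.
\end{itemize}
For $p\in[1,\infty)$, a recovery map $\Delta:\bR^m\to\bR$ can be judged by either of the global errors
$$
\gese_p(\Delta)=\sup_{f\in\cK}\big\|Q(f)-\Delta(\La f+e)\big\|_{L_p},
\qquad
\geor_p(\Delta)=\Big\|\sup_{f\in\cK}|Q(f)-\Delta(\La f+e)|\Big\|_{L_p}.
$$
The first is the risk of Statistical Estimation. The second was proposed by Foucart and Paouris \cite{FP} for Optimal Recovery. It gives guarantees that hold for all $f\in\cK$ at once, even if $f$ depends on $e$.

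Without noise, linear maps are optimal by Smolyak's theorem \cite{Bak}. With Gaussian noise, Donoho \cite{Don} showed that they are near-optimal and that the minimal error is comparable to that of a problem with deterministic noise in a Euclidean ball. Theorem 10 of \cite{FP} asserts that linear maps remain near-optimal for $\geor_p$ under all log-concave noise. This assertion is too strong. Take $F=\bR$, $\cK=[-1,1]$, $Q(f)=f$, $\La f=(f,\ldots,f)$, and $e$ uniform on $[-1,1]^m$. Every linear map $\langle a,\cdot\rangle$ satisfies
$$
\geor_2(\langle a,\cdot\rangle)^2\ge\Big(1-\sum_i a_i\Big)^2+\frac{\|a\|_2^2}{3}\ge\frac1{3m+1},
$$
whereas the midrange $(\max_i y_i+\min_i y_i)/2$ has squared error $2/((m+1)(m+2))$. The step that fails in \cite{FP} is a conditioning: a coordinate of $e$ need not keep its mean and variance once the orthogonal component is fixed. The Gaussian case is unaffected.

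The questions behind \cite{FP} therefore remain. How large is the minimal error under log-concave noise? Which maps attain it? Is there still an equivalent deterministic problem? We give three results.

The first (Theorem \ref{ThmHil}) covers \emph{every} log-concave noise, with no smoothness or independence assumption, when $\cK$ is a hyperellipsoid. This includes balls of reproducing kernel Hilbert spaces and approximability sets in Hilbert spaces. Let $Z$ follow the Gaussian prior associated with $\cK$ and let $\wh f(y)$ be the posterior mean computed with the true noise density. Then
$$
\Delta^\sharp(y)=\bE_Z\big[Q(\wh f(y+\La Z))\big]
\qquad\mbox{satisfies}\qquad
\geor_2(\Delta^\sharp)\le 15\inf_\Delta\geor_2(\Delta).
$$
The same map is near-optimal for each $p$, and the minimal error is comparable to the Bayes error.

The second (Theorem \ref{ThmMain}) covers \emph{every} symmetric convex model set. For a positive semidefinite $m\times m$ matrix $G$, put
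\begin{equation}\label{DefR}
R(G)=\sup_{h:\,Q(h)\ne0}\frac{|Q(h)|}{\big(|h|_\cK^2+\langle G\La h,\La h\rangle\big)^{1/2}},
\end{equation}
where $|\cdot|_\cK$ is the gauge of $\cK$. Within a factor $\sqrt2$, this is the minimal worst-case error for deterministic noise in the ellipsoid $\{x:\langle Gx,x\rangle\le1\}$, see \cite[Proposition 6]{FP}. We prove that, if $V$ is twice continuously differentiable on its domain,
\begin{equation}\label{IntroUB}
\inf_\Delta\geor_1(\Delta)\le C\,\bE\big[R(\nabla^2V(e))\big].
\end{equation}
The reverse inequality holds for a class of noises containing the Gaussian laws, the Dirichlet laws, and products of gamma or beta laws, with shape parameters larger than one. Many of these have infinite Fisher information. Thus Donoho's ball must be replaced by a \emph{random} ellipsoid. For uniform noise on $[-1,1]^m$, we deduce that the minimal error equals $\bE[R(\mathrm{diag}(U_1^{-2},\ldots,U_m^{-2}))]$ up to a factor $O(\log m)$, where the $U_i$ are independent and uniform on $[0,1]$.

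The third (Theorem \ref{ThmHard}) shows that the choice of $\geor$ made in \cite{FP} matters. For a certain hyperellipsoid and an explicit log-concave noise, approaching the minimal $\gese_1$ within a factor $m^{1/40}$ is as hard as detecting a planted clique.

For Gaussian or ellipsoidal deterministic noise, the link between worst-case recovery in Hilbert spaces and Gaussian priors is classical, see \cite{KW,Pla} and the recent \cite{Ver}. All maps involved there are linear. Juditsky and Nemirovski \cite{JN} extended Donoho's theorem to further observation schemes, such as Poisson and discrete ones. Koltchinskii and Wahl \cite{KolW} estimated functionals in log-concave location families with smooth potentials. Nonregular rates for a single location parameter are treated in \cite{IK}. These works do not give the minimal error over a general convex set under nonregular noise. Among our tools, averaging over Gaussian shifts is the randomized smoothing of \cite{CRK}, and transport duality is familiar from adversarial classification \cite{BCM,PJ}. Other borrowed ideas are credited where they are used.

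Section \ref{SecBG} collects the ingredients. The three theorems are proved in Sections \ref{SecHil}, \ref{SecMain}, and \ref{SecHard}. Throughout, $C$ denotes an absolute constant that may change from line to line.

\section{Background Information}\label{SecBG}

\subsection{Facts about log-concave distributions}

We write $\mu$ for the law of $e$ and $\Omega$ for the interior of its support. We freely use Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, as well as the following facts.
\begin{itemize}
\item[(F1)] A log-concave density on $\bR$ with variance $\sigma^2$ is bounded by $1/\sigma$, see \cite{Fra}.
\item[(F2)] Suppose that a probability density on a Euclidean space is the product of $\exp(-|w|^2/2)$ and a log-concave function. Of two sets at distance at least $2$, one has probability at most $\bP[\mathcal N(0,1)>1]<1/6$. Indeed, by the isoperimetric inequality of Bakry and Ledoux \cite{BL}, their disjoint open $1$-neighborhoods would otherwise both have probability above $1/2$.
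\item[(F3)] If $\exp(-W)$ is a density on $\bR$ and $W(x)-x^2/(2a)$ is convex, then its convolution with $\mathcal N(0,r^2)$ has a potential $W_r$ satisfying $1/(a+r^2)\le W_r''\le1/r^2$. The lower bound is \cite[Theorem 4.3]{BrL}. The upper bound holds because $r^2-r^4W_r''$ is a conditional variance.
\end{itemize}
We also need a conditional form of Borell's lemma. Its proof is in the spirit of Berwald's inequality for concave functions.

\begin{lem}\label{LemBor}
If $(q,y)\in\bR\times\bR^d$ has a log-concave density, then, for $p\ge1$,
$$
\big\|q-\bE[q|y]\big\|_{L_p}\le Cp\,\big\|q-\bE[q|y]\big\|_{L_1}.
$$
\end{lem}

\begin{proof}
Write the density as $\exp(-W)$ and introduce $r$ so that $(q,y,r)$ has the log-concave density $\rme^{-r}\mathbf 1_{\{r\ge W(q,y)\}}$. Given $(y,r)$, the variable $q$ is uniform on an interval, whose length $w(y,r)$ is a concave function. In particular, $\bE|q-\bE[q|y]|\ge\bE[w]/4$.

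The function $t\mapsto\bP[w>t]$ is log-concave, equals $1$ at $0$, and is at most $1/2$ at $2\bE[w]$. It is therefore at most $2^{-t/(2\bE[w])}$ for $t\ge2\bE[w]$, so that $\|w\|_{L_p}\le Cp\,\bE[w]$. Finally, let $(q',r')$ be a conditionally independent copy of $(q,r)$ given $y$. The intervals attached to a given $y$ are nested, hence $|q-q'|\le\max\{w(y,r),w(y,r')\}$. Jensen's inequality gives $\|q-\bE[q|y]\|_{L_p}\le\|q-q'\|_{L_p}\le2\|w\|_{L_p}$.
\end{proof}

\subsection{A reformulation of the global recovery error}\label{SubsecRef}

The global errors and the quantity \eqref{DefR} depend only on the image of $\cK$ under $f\mapsto(\La f,Q(f))$. We may thus replace $\cK$ by this image and $F$ by its span in $\bR^{m+1}$. Then $|\cdot|_\cK$ is a seminorm on $F$ and
$$
\{f:|f|_\cK<1\}\subseteq\cK\subseteq\{f:|f|_\cK\le1\}.
$$
We assume that $Q\ne0$ and that $|h|_\cK+\|\La h\|_2$ is a norm on $F$, since the minimal errors are otherwise zero or infinite.

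Set ${\rm err}_\Delta(x)=\sup_{f\in\cK}|Q(f)-\Delta(\La f+x)|$. To avoid measurability questions, $\geor_p(\Delta)$ is understood as the infimum of $\|\varphi(e)\|_{L_p}$ over Borel functions $\varphi\ge{\rm err}_\Delta$. Call $\varphi:\bR^m\to[0,\infty]$ \emph{admissible} if it is Borel and
\begin{equation}\label{Adm}
\varphi(x)+\varphi(x')\ge2|Q(h)|
\qquad\mbox{whenever } h\in\cK\mbox{ and }x'-x=2\La h.
\end{equation}

\begin{lem}\label{LemAdm}
A Borel function $\varphi\ge0$ satisfies $\varphi\ge{\rm err}_\Delta$ for some $\Delta$ if and only if it is admissible.
\end{lem}

\begin{proof}
If $x'-x=2\La h$, then $\La h+x=\La(-h)+x'$. The same number thus estimates both $Q(h)$ and $-Q(h)$, which gives \eqref{Adm}. Conversely, fix $y$. Applied to $h=(f-f')/2$, condition \eqref{Adm} says that the closed intervals with center $Q(f)$ and radius $\varphi(y-\La f)$, $f\in\cK$, intersect pairwise. They therefore have a common point, which we take as $\Delta(y)$.
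\end{proof}

\subsection{Transport with displacements in a convex set}

For $x,x'\in\Omega$ and $\tau\in(0,1)$, put
$$
x_\tau=(1-\tau)x+\tau x',\qquad\Gamma_\tau(x,x')=(1-\tau)V(x)+\tau V(x')-V(x_\tau)\ge0.
$$
The next lemma is a version of the interpolation inequalities of McCann \cite{McC} and of Cordero-Erausquin, McCann, and Schmuckenschl\"ager \cite{CMS}. It is known that such inequalities are not tied to the Euclidean cost, see the concluding chapter of \cite{Vil}. We prove the precise form needed here.

\begin{lem}\label{LemOT}
Let $\cC\subseteq\bR^m$ be closed and convex. Let $\gamma_0$ be a measure with compact support in $\{(x,x')\in\Omega^2:x'-x\in\cC\}$ whose two marginals are at most $\mu$. Then there is a measure $\gamma$, concentrated on the same set and with the same marginals, such that, for all $\tau\in(0,1)$ and all Borel $g\ge0$,
\begin{equation}\label{Interp}
\int g(x_\tau)\exp(\Gamma_\tau(x,x'))\,d\gamma(x,x')\le\int g\,d\mu.
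\end{equation}
\end{lem}

\begin{proof}
Let $c$ be a smooth function on $\bR^m$ whose Hessian lies between two positive multiples of $\Id$. We first prove \eqref{Interp} for a measure $\gamma$ minimizing $\int c(x'-x)d\gamma$ among those with the marginals of $\gamma_0$. By Kantorovich duality \cite[Theorem 5.10]{Vil}, there are continuous functions $u_0,u_1$ on the supports of the marginals with $u_0(x)+u_1(x')\le c(x'-x)$ and with equality on the support $\Sigma$ of $\gamma$.

Describe the points of $\Sigma$ by $z=x_\tau$ and $v=x'-x$. For two such points, optimality gives $c(v)+c(\wt v)\le c(\wt x'-x)+c(x'-\wt x)$. Writing this mixed difference as a double integral, we obtain
\begin{equation}\label{Mono}
\big\langle A(\zeta-\tau\omega),\zeta+(1-\tau)\omega\big\rangle\ge0,\qquad\zeta=\wt z-z,\quad\omega=\wt v-v,
\end{equation}
where $A$ is the average of $\nabla^2c(v+s(\wt x'-x')-t(\wt x-x))$ over $s,t\in[0,1]$. Hence $\|\omega\|_2$ is at most a fixed multiple of $\|\zeta\|_2$. So $v=v(z)$ is a Lipschitz function on the compact set $\Sigma_\tau$ of all values of $z$, and we extend it to a Lipschitz function on $\bR^m$. Let $z$ be a density point of $\Sigma_\tau$ at which $J=Dv(z)$ exists. With $A=\nabla^2c(v(z))$, inequality \eqref{Mono} yields
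\begin{equation}\label{Mono2}
\big\langle A(\Id-\tau J)\xi,(\Id+(1-\tau)J)\xi\big\rangle\ge0\qquad\mbox{for all }\xi\in\bR^m.
\end{equation}

We claim that $AJ$ is symmetric for almost every $z\in\Sigma_\tau$. Consider the semiconcave function $w(z)=\min_{\bar x}\{\tau c((z-\bar x)/\tau)-u_0(\bar x)\}$. For $(x,x')\in\Sigma$ and $z=x_\tau$, convexity gives
$$
\tau c\Big(\frac{z-\bar x}\tau\Big)-u_0(\bar x)+(1-\tau)c(v)\ge c(x'-\bar x)-u_0(\bar x)\ge u_1(x'),
$$
with equality at $\bar x=x$. Thus $\nabla c(v(z))$ is a supergradient of $w$ at $z$. By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, $AJ=\nabla^2w(z)$ almost everywhere on $\Sigma_\tau$, which proves the claim.

Consequently, the eigenvalues $\lambda$ of $J$ are real. By \eqref{Mono2}, the numbers $1-\tau\lambda$ and $1+(1-\tau)\lambda$ have a nonnegative product. Their mean with weights $1-\tau$ and $\tau$ is $1$, so both are nonnegative, and the arithmetic-geometric mean inequality gives
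$$
\det(\Id-\tau J)^{1-\tau}\det(\Id+(1-\tau)J)^\tau\le1.
$$
Let $\nu$ be the image of $\gamma$ under $(x,x')\mapsto z$. For a Borel set $B\subseteq\Sigma_\tau$, the bound on the first marginal and the area formula give
$$
\nu(B)\le\mu(\{z-\tau v(z):z\in B\})\le\int_B\pi(z-\tau v(z))\det(\Id-\tau J)\,dz.
$$
So $\nu$ has a density bounded by $\pi(x)\det(\Id-\tau J)$, and likewise by $\pi(x')\det(\Id+(1-\tau)J)$. Taking the weighted geometric mean, this density is at most $\pi(x)^{1-\tau}\pi(x')^\tau=\pi(z)\exp(-\Gamma_\tau(x,x'))$. This is \eqref{Interp}.

Now let $c_n$ be the sum of $\|\cdot\|_2^2/n$ and a mollification of ${\rm dist}(\cdot,\cC)^2$ at scale $1/n$. The above applies to the corresponding minimizers $\gamma_n$. A subsequence converges weakly to some $\gamma$ with the same marginals, and
$$
\int{\rm dist}(x'-x,\cC)^2d\gamma=\lim\int c_n(x'-x)\,d\gamma_n\le\lim\int c_n(x'-x)\,d\gamma_0=0.
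$$
Inequality \eqref{Interp} passes to the limit for bounded continuous $g$, and hence holds for all Borel $g\ge0$.
\end{proof}

\section{The Result for Hyperellipsoids}\label{SecHil}

In this section, $\cK=\{f:\|Tf\|_H\le1\}$ for a linear map $T$ into a Hilbert space $H$. This form survives the reduction of Subsection \ref{SubsecRef}, since a quotient of a Hilbertian seminorm is Hilbertian. Write $F=\cV\oplus\cW$ with $\cV=\{f:|f|_\cK=0\}$, and let $Z$ be a standard Gaussian vector of the Euclidean space $(\cW,|\cdot|_\cK)$, independent of $e$. For $y\in\La F+\Omega$, consider the probability density on $F$ given by
$$
\rho_y(f)\ \propto\ \exp(-|f|_\cK^2/2)\,\pi(y-\La f),
$$
and denote its mean by $\wh f(y)$. This is the posterior for the prior that is Gaussian on $\cW$ and flat on $\cV$. It is proper because $\La$ is injective on $\cV$. Note that $\wh f(y+\La v)=\wh f(y)+v$ for $v\in\cV$. We define the Bayes error and the averaged posterior mean by
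$$
B=\big\|Q(Z)-Q(\wh f(\La Z+e))\big\|_{L_2},
\qquad
\Delta^\sharp(y)=\bE_Z\big[Q(\wh f(y+\La Z))\big],
$$
with $\Delta^\sharp(y)=0$ where this expression is undefined. For centered Gaussian noise, $\Delta^\sharp$ is regularized least squares. When $\cK$ is a subspace, it is Pitman's estimator.

\begin{thm}\label{ThmHil}
If $\cK$ is a hyperellipsoid and $e$ has a log-concave density, then
$$
\frac B9\le\inf_\Delta\geor_2(\Delta)\le\geor_2(\Delta^\sharp)\le\sqrt\rme\,B.
$$
Moreover, $\geor_p(\Delta^\sharp)\le Cp\,\inf_\Delta\geor_1(\Delta)\le Cp\,\inf_\Delta\geor_p(\Delta)$ for every $p\in[1,\infty)$.
\end{thm}

The theorem combines an upper bound for $\Delta^\sharp$ (Lemma \ref{LemHilUB}) with a lower bound for arbitrary maps (Lemma \ref{LemHilLB}). Both involve the error $\eps(z,x)=Q(z)-Q(\wh f(\La z+x))$.

To deal with the flat part of the prior, let $y_0$ be the orthogonal projection of $\La Z+e$ onto $(\La\cV)^\perp$. Define $f_0\in Z+\cV$ by $\La f_0+e=y_0$. The map $(Z,e)\mapsto(f_0,y_0)$ is a linear bijection, so $(f_0,y_0)$ has a log-concave density proportional to $\exp(-|f_0|_\cK^2/2)\pi(y_0-\La f_0)$. Hence $f_0$ has conditional density $\rho_{y_0}$ given $y_0$, and
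\begin{equation}\label{EpsCond}
\eps(Z,e)=Q(f_0)-\bE[Q(f_0)|y_0].
\end{equation}
We write $\sigma^2={\rm Var}(Q(f_0)|y_0)$, so that $B^2=\bE[\sigma^2]$.

\begin{lem}\label{LemHilUB}
For $p\ge2$, one has $\geor_p(\Delta^\sharp)\le\sqrt\rme\,\|\eps(Z,e)\|_{L_p}$.
\end{lem}

\begin{proof}
Let $x\in\Omega$ satisfy $\bE_Z[\eps(Z,x)^2]<\infty$, as almost every $x$ does. Let $f=v+w\in\cK$ with $v\in\cV$ and $w\in\cW$. By equivariance along $\cV$ and a Gaussian change of measure,
$$
Q(f)-\Delta^\sharp(\La f+x)=\bE_Z[\eps(Z+w,x)]=\bE_Z\big[\eps(Z,x)\exp(\langle w,Z\rangle_\cK-|w|_\cK^2/2)\big].
$$
The exponential factor has $L_2$-norm $\exp(|w|_\cK^2/2)\le\sqrt\rme$. Hence ${\rm err}_{\Delta^\sharp}(x)\le\sqrt\rme\,(\bE_Z[\eps(Z,x)^2])^{1/2}$, and Jensen's inequality concludes the proof.
\end{proof}

\begin{lem}\label{LemHilLB}
Every admissible $\varphi$ satisfies $\bE[\varphi(e)]\ge\bE[\sigma]/18$ and $\bE[\varphi(e)^2]\ge\bE[\sigma^2]/81$.
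\end{lem}

\begin{proof}
Condition on $y_0$, let $q$ be the conditional median of $Q(f_0)$, and fix $t>0$. Consider
$$
A_\pm=\{f\in F:\ \varphi(y_0-\La f)\le t\mbox{ and }\pm(Q(f)-q)>t\}.
$$
If $f_\pm\in A_\pm$, then $|f_+-f_-|_\cK\ge2$, since otherwise $h=(f_+-f_-)/2$ would violate \eqref{Adm}. The projections of $A_+$ and $A_-$ onto $\cW$ are thus at distance at least $2$. Fact (F2) applies to the marginal of $\rho_{y_0}$ on $\cW$, so one of $A_\pm$ has conditional probability below $1/6$.

On the other hand, by (F1), each event $\{\pm(Q(f_0)-q)>t\}$ has conditional probability at least $1/2-t/\sigma$. Since $y_0-\La f_0=e$, it follows that
$$
\bP[\varphi(e)>t\,|\,y_0]\ge\frac13-\frac t\sigma.
$$
Integrating over $t\in(0,\sigma/3)$ against $dt$ and against $2t\,dt$ gives $\sigma/18$ and $\sigma^2/81$. It remains to average over $y_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmHil}]
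The first statement follows from Lemmas \ref{LemAdm}, \ref{LemHilUB}, and \ref{LemHilLB}. For the second, we may assume $p\ge2$. By \eqref{EpsCond} and Lemma \ref{LemBor}, $\|\eps(Z,e)\|_{L_p}\le Cp\,\bE[\sigma]$, and the same three lemmas apply.
\end{proof}

\begin{rk}
The map $\Delta^\sharp$ can be evaluated by sampling. Draw $Z$, then draw $f'$ from the log-concave density $\rho_{y+\La Z}$, for which polynomial-time samplers exist \cite{LV}. The variable $Q(f'-Z)$ has mean $\Delta^\sharp(y)$. A single draw is already accurate, since the proof of Lemma \ref{LemHilUB} also gives
$$
\Big\|\sup_{f\in\cK}\bE_{Z,f'}|Q(f)-Q(f'-Z)|\Big\|_{L_2}\le\sqrt{2\rme}\,B.
$$
Log-concavity cannot be dropped from the theorem. For large Rademacher noise, the minimal error can vanish \cite[Proposition 9]{FP} while the Bayes error is positive.
\end{rk}

\section{The Result for Convex Model Sets}\label{SecMain}

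We now allow any symmetric convex $\cK$. Let $L\ge1$, let $a_1,\ldots,a_N$ span $\bR^m$, and let $s_1,\ldots,s_N:\bR\to[0,\infty)$ be $L$-Lipschitz functions such that $\Omega=\{x:s_j(\langle a_j,x\rangle)>0\mbox{ for all }j\}$. A matrix field of the form
$$
G(x)=\sum_{j=1}^N\frac{a_ja_j^\top}{s_j(\langle a_j,x\rangle)^2},\qquad x\in\Omega,
$$
will be called \emph{$L$-regular}. For instance, $\nabla^2V$ is $L$-regular if $V(x)=\sum_jV_j(\langle a_j,x\rangle)$ and each $(V_j'')^{-1/2}$, extended by zero, is $L$-Lipschitz. This is the self-concordance condition of \cite{NN}. Gaussian noise qualifies with $L=1$. Dirichlet noise and independent gamma or beta errors, with shape parameters at least $1+\alpha$, qualify with $L=\max\{1,\alpha^{-1/2}\}$.

\begin{thm}\label{ThmMain}
Let $\cK$ be symmetric and convex, and let $V$ be convex and of class $C^2$ on $\Omega$.
\begin{itemize}
\item[(i)] There is a recovery map $\Delta$ such that, for all $p\in[1,\infty)$,
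$$
\geor_p(\Delta)\le C\sqrt p\,\big\|R(\nabla^2V(e))\big\|_{L_p}.
$$
\item[(ii)] If $\nabla^2V$ is $L$-regular, then every recovery map $\Delta$ satisfies
$$
\geor_p(\Delta)\ge\frac1{128\,pL}\big\|R(\nabla^2V(e))\big\|_{L_p}.
$$
\item[(iii)] If $e$ is uniform on $[-1,1]^m$ and $G_U={\rm diag}(U_1^{-2},\ldots,U_m^{-2})$ with $U$ uniform on $[0,1]^m$, then
$$
\frac1{128\,p}\|R(G_U)\|_{L_p}\le\inf_\Delta\geor_p(\Delta)\le C\sqrt p\,\log(2m)\,\|R(G_U)\|_{L_p}.
$$
\end{itemize}
\end{thm}

When $\cK=F=\bR^m$ and $\La=\Id$, part (i) with $p=2$ is, up to the constant, the Brascamp--Lieb variance inequality \cite{BrL} for the linear function $Q$. It may thus be viewed as a worst-case version of that inequality. In view of Lemma \ref{LemAdm}, parts (i) and (ii) follow from Lemmas \ref{LemUB} and \ref{LemLB} below. Part (iii) is proved after them.

\begin{lem}\label{LemUB}
There is an admissible $\varphi$ with $\|\varphi(e)\|_{L_p}\le C\sqrt p\,\|R(\nabla^2V(e))\|_{L_p}$ for all $p\ge1$.
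\end{lem}

\begin{proof}
Abbreviate $R(x)=R(\nabla^2V(x))\in(0,\infty]$. For $t>0$, put
$$
\cC_t=\{2\La h:|h|_\cK\le1,\ Q(h)\ge t\},\quad S_t=\{(x,x'):x'-x\in\cC_t\},\quad g_t=\exp\Big(-\frac{t^2}{14R^2}\Big).
$$
The set $\cC_t$ is convex. It is closed because $|h|_\cK+\|\La h\|_2$ is a norm.

We first bound the mass that a coupling of $\mu$ with itself can give to $S_t$. Take $(x,x')\in S_t\cap\Omega^2$, with corresponding $h$, and let $W(\tau)=V(x_\tau)$. Since $W''(\tau)=4\langle\nabla^2V(x_\tau)\La h,\La h\rangle$, definition \eqref{DefR} gives
$$
t^2/R(x_\tau)^2\le1+W''(\tau)/4.
$$
Let $\kappa$ be the average of $W''$ over $I=[1/3,2/3]$. For $\tau\in I$,
$$
\Gamma_\tau(x,x')=\int_0^1\min\{\tau,r\}(1-\max\{\tau,r\})W''(r)\,dr\ge\frac\kappa{27}.
$$
On at least half of $I$, we have $W''(\tau)\le2\kappa\le54\,\Gamma_\tau$, and hence $t^2/R(x_\tau)^2\le1+14\,\Gamma_\tau$. Therefore
\begin{equation}\label{Segment}
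\int_Ig_t(x_\tau)\exp(\Gamma_\tau(x,x'))\,d\tau\ge\frac{\rme^{-1/14}}6.
\end{equation}
Restrict a coupling to a compact subset of $S_t\cap\Omega^2$, apply Lemma \ref{LemOT}, and integrate \eqref{Segment} against the resulting measure. By \eqref{Interp}, the mass of the compact subset is at most $2\rme^{1/14}\bE[g_t(e)]$. By inner regularity, the same bound holds for the mass of $S_t$.

As $S_t$ is closed and $2\rme^{1/14}<3$, Kantorovich duality \cite[Theorem 5.10]{Vil} provides bounded continuous functions $\alpha,\beta$ with
$$
\alpha(x)+\beta(x')\ge\mathbf 1_{S_t}(x,x'),\qquad\bE[\alpha(e)+\beta(e)]\le3\,\bE[g_t(e)].
$$
Since $\inf\alpha+\inf\beta\ge0$, adding opposite constants makes both functions nonnegative. The set $N_t=\{\alpha\ge1/2\}\cup\{\beta\ge1/2\}$ contains a point of each pair in $S_t$, and $\mu(N_t)\le6\,\bE[g_t(e)]$. Define
$$
\varphi=\sup_{k\in\mathbb Z}\,2^{k+2}\,\mathbf 1_{N_{2^k}}.
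$$
If $x'-x=2\La h$ with $h\in\cK$ and $2^k\le|Q(h)|<2^{k+1}$, then $(x,x')$ or $(x',x)$ lies in $S_{2^k}$. Thus $\varphi(x)+\varphi(x')\ge2^{k+2}\ge2|Q(h)|$, and $\varphi$ is admissible. Finally,
$$
\bE[\varphi(e)^p]\le6\,\bE\sum_k2^{(k+2)p}g_{2^k}(e)\le\frac{6\cdot8^p}{\ln2}\,\bE\int_0^\infty t^{p-1}g_t(e)\,dt\le(C\sqrt p)^p\,\bE[R(e)^p].\qedhere
$$
\end{proof}

For the lower bound, we follow Donoho's principle of a hardest one-dimensional subproblem, except that the hardest direction now depends on the noise. We move the noise along these directions and show that its law hardly changes.

\begin{lem}\label{LemLB}
If $G$ is $L$-regular and $\nabla^2V\preceq G$ on $\Omega$, then every admissible $\varphi$ satisfies
$$
\|\varphi(e)\|_{L_p}\ge\frac1{128\,pL}\|R(G(e))\|_{L_p},\qquad p\ge1.
$$
\end{lem}

\begin{proof}
Abbreviate $R(x)=R(G(x))$ and $c_j(x)=s_j(\langle a_j,x\rangle)^{-2}$. At a point $x$, we measure vectors by $|\xi|_G=\langle G\xi,\xi\rangle^{1/2}$ and matrices by the Frobenius norm $\|M\|_G=\|G^{1/2}MG^{-1/2}\|_F$. The $s_j$ grow at most linearly, hence so does $R$, and $\bE[R(e)^p]<\infty$.

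{\em Step 1: the hardest direction.} Let $h(x)$ maximize
$$
2Q(h)-|h|_\cK^2-\sum_jc_j(x)\langle a_j,\La h\rangle^2,
$$
and set $u=\La h$ and $\ell_j=\langle a_j,u\rangle$. Optimizing along rays shows that
\begin{equation}\label{Ray}
Q(h)=|h|_\cK^2+|u|_G^2=R^2.
\end{equation}
By strict concavity, $u(x)$ is unique. So is $h(x)$, as it is determined by $\La h$ and $Q(h)$.

Let primes indicate a second point of $\Omega$. By strong concavity, replacing $h$ by $h'$ lowers the first objective by at least $\sum_jc_j(\ell_j-\ell_j')^2$. Adding the symmetric statement gives
$$
\sum_j(c_j+c_j')(\ell_j-\ell_j')^2\le\sum_j(c_j'-c_j)(\ell_j+\ell_j')(\ell_j-\ell_j').
$$
By the Cauchy--Schwarz inequality, the left-hand side is at most $\sum_j(c_j'-c_j)^2(\ell_j+\ell_j')^2/(c_j+c_j')$. Thus $u$ is locally Lipschitz. The rate of change of $\ln c_j$ in a direction $\xi$ is at most $2L\sqrt{c_j}\,|\langle a_j,\xi\rangle|$, so almost everywhere
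$$
|(Du)\xi|_G^2\le4L^2\sum_jc_j\ell_j^2\cdot c_j\langle a_j,\xi\rangle^2.
$$
We sum over a $G$-orthonormal basis of vectors $\xi$ and use $c_j\langle G^{-1}a_j,a_j\rangle\le1$, as is done for logarithmic barriers in \cite{LLV}. This gives the first of the dimension-free estimates
\begin{equation}\label{Der}
\|Du\|_G\le2LR,\qquad|\langle\nabla\ln R,\xi\rangle|\le L|\xi|_G.
\end{equation}
The second holds because \eqref{DefR} implies $|\ln R-\ln R'|\le\frac12\max_j|\ln c_j-\ln c_j'|$.

{\em Step 2: its divergence.} For a vector field $w$, write $\delta w=\langle\nabla V,w\rangle-{\rm div}\,w$. If $w$ is smooth with compact support in $\Omega$, two integrations by parts give the classical identity and bound
$$
\int(\delta w)^2d\mu=\int\big(\langle\nabla^2Vw,w\rangle+\tr((Dw)^2)\big)d\mu\le\int\big(|w|_G^2+\|Dw\|_G^2\big)d\mu.
$$
By mollification, this remains true for compactly supported Lipschitz fields. We wish to apply it to $w=R^{p/2-1}u$, for which \eqref{Ray} and \eqref{Der} give $|w|_G\le R^{p/2}$ and $\|Dw\|_G\le3pLR^{p/2}$. The function
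$$
\psi(x)=\max_j\big\{|\ln s_j(\langle a_j,x\rangle)|+\ln(1+|\langle a_j,x\rangle|)\big\}
$$
has compact sublevel sets in $\Omega$, and its rate of change in a direction $\xi$ is at most a fixed multiple of $|\xi|_G$. Multiplying $w$ by $\min\{1,(2-\psi/n)_+\}$, letting $n\to\infty$, and using Fatou's lemma, we obtain
$$
\int(\delta w)^2d\mu\le10\,p^2L^2\int R^pd\mu.
$$
Let $\nu$ be the probability measure proportional to $R^p\mu$, let $\delta_\nu$ be the corresponding operator, and let $v=u/R$. Then $|v|_G\le1$ and $\delta_\nu v=R^{-p/2}\delta w-(p/2)\langle\nabla\ln R,v\rangle$. Hence
\begin{equation}\label{Div}
\int|\delta_\nu v|\,d\nu\le(\sqrt{10}+1/2)\,pL\le4pL.
\end{equation}

{\em Step 3: its flow.} The flow $X_r$ of $v$ exists in $\Omega$ for all times, because $\psi$ changes at a bounded rate along it. Let $g:\Omega\to[0,1]$ be Lipschitz with compact support. Then so is $g\circ X_r$, and
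$$
\frac d{dr}\int g\circ X_r\,d\nu=\int\langle v,\nabla(g\circ X_r)\rangle\,d\nu=\int(g\circ X_r)\,\delta_\nu v\,d\nu.
$$
With $\tau=1/(8pL)$, it follows from \eqref{Div} that $\nu(X_\tau^{-1}(A))\le\nu(A)+1/2$ for all Borel sets $A$.

Next, $X_\tau(x)-x=2\La\bar h$, where $\bar h=\frac12\int_0^\tau(h/R)(X_r(x))\,dr$. By \eqref{Ray}, $|\bar h|_\cK\le\tau/2<1$. By \eqref{Der}, $R$ varies by a factor at most $\rme^{L\tau}\le2$ along the path. So admissibility gives
$$
\varphi(x)+\varphi(X_\tau(x))\ge2Q(\bar h)=\int_0^\tau R(X_r(x))\,dr\ge\frac\tau2\max\{R(x),R(X_\tau(x))\}.
$$
Thus $x$ or $X_\tau(x)$ belongs to $A=\{\varphi\ge\tau R/4\}$. This implies $1\le2\nu(A)+1/2$, i.e., $\nu(A)\ge1/4$. We conclude that $\int\varphi^pd\mu\ge\frac14(\tau/4)^p\int R^pd\mu$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}(iii)]
The lower bound is Lemma \ref{LemLB} with the coordinate vectors as $a_j$ and with $s_j(x)=(1-|x|)_+$. For the upper bound, part (i) cannot be used directly, since $\nabla^2V=0$. We create curvature by adding noise to each observation, independently across coordinates.

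First add a variable $\xi$ whose law is the mixture, with equal weights, of the point masses at $-1$ and $1$ and the uniform law on $[-1,1]$. The sum $e_i+\xi$ has density $(4-|x|)/12$ on $[-2,2]$. This density still jumps at the endpoints, but it satisfies the assumption of (F3) with $a=16$. Next add an $\mathcal N(0,r^2)$ variable, where $r$ is drawn uniformly from $\{2^{-1},\ldots,2^{-n}\}$ and $n=\lceil\log_2(4m)\rceil$. Given $r$, the total noise $\wt e_i$ has a density $\pi_r=\exp(-W_r)$ with $1/17\le W_r''\le r^{-2}$. Moreover,
$$
\pi_r(2)\ge\tfrac16\bP[0<\mathcal N(0,1)<8]>0.08,\qquad\pi_r(2+2r)\le\tfrac13\bP[\mathcal N(0,1)>2]<0.008,
$$
so that
$$
\int W_r''\pi_r=4\int\big((\sqrt{\pi_r})'\big)^2\ge\frac2r\Big(\sqrt{\pi_r(2)}-\sqrt{\pi_r(2+2r)}\Big)^2\ge\frac1{16r}.
$$

Put $\wt c_i=W_r''(\wt e_i)$, with $r$ random. We claim that
$$
\bE\min\{\wt c_i,t\}\ge\min\{t,\sqrt t/(32n)\},\qquad0\le t\le4^n.
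$$
For $t\le4$, this follows from $\wt c_i\ge1/17$. For $t\ge4$, keep only a value of $r$ with $t/4\le r^{-2}\le t$.

Now put $\bar U_i=\max\{U_i,2^{-n}\}$ and $\bar c_i=(64n\bar U_i)^{-2}$. Direct integration gives $\bE\min\{\bar c_i,t\}\le\min\{t,\sqrt t/(32n)\}$. Since $\bar c_i\le4^n$, we have $\bE\min\{\bar c_i,t\}\le\bE\min\{\wt c_i,t\}$ for all $t\ge0$. Hence every convex nonincreasing function has a smaller expectation at $\wt c_i$ than at $\bar c_i$. By \eqref{DefR}, $R({\rm diag}(c))^p$ is convex and nonincreasing in each $c_i$. Replacing one coordinate at a time yields
$$
\bE[R({\rm diag}(\wt c))^p]\le\bE[R({\rm diag}(\bar c))^p]\le(64n)^p\,\bE[R(G_{\bar U})^p]\le2\,(64n)^p\,\bE[R(G_U)^p].
$$
In the last step, we used that $\bar U$ is stochastically dominated by $U$ conditioned on $\{\min_iU_i>2^{-n}\}$, an event of probability at least $1/2$.

For each vector $\mathbf r$ of scales, Lemmas \ref{LemUB} and \ref{LemAdm} provide a map $\Delta_{\mathbf r}$ and a Borel function $\varphi_{\mathbf r}\ge{\rm err}_{\Delta_{\mathbf r}}$. Averaging over $\mathbf r$, we get $\bE[\varphi_{\mathbf r}(\wt e)^p]\le(Cn\sqrt p)^p\,\bE[R(G_U)^p]$. The pair formed by $\mathbf r$ and the added noise $z=\wt e-e$ is independent of $e$. By Fubini's theorem, some fixed value of this pair achieves the same bound, and $y\mapsto\Delta_{\mathbf r}(y+z)$ is the required map.
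\end{proof}

\begin{ex}
Let $y_i=q+\theta_i+e_i$ with uniform noise, where $q\in\bR$ is to be estimated and $\|\theta\|_1\le1$. Then $R(G_U)$ is comparable to the largest $q$ such that $\sum_i(q+\theta_i)^2/U_i^2\le1$ for some such $\theta$. Let $J$ index the $k=\lceil m^{2/3}\rceil$ smallest $U_i$. Summing over $J$ shows that $kq\le\sqrt k\max_{i\in J}U_i+1$, and $\bE[\max_{i\in J}U_i]=k/(m+1)$. Conversely, one may take $\theta=-q\mathbf 1_J$ when $q\le1/k$, and $\bE[\sum_{i\notin J}U_i^{-2}]\le m^2/(k-1)$. Hence the minimal $\geor_1$ is $m^{-2/3}$ up to a logarithm. Linear maps achieve only $m^{-1/2}$, and two-point lower bounds give only $m^{-1}$.
\end{ex}

\begin{rk}
The quantities in Theorem \ref{ThmMain} can be estimated by drawing the noise and solving one convex program per draw. However, unlike $\Delta^\sharp$, the map in part (i) comes from an infinite-dimensional duality, and we do not have an efficient construction for it. We also do not know whether the logarithm in part (iii) is needed, nor whether a formula of this type holds for every log-concave noise.
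\end{rk}

\section{The Obstruction for the Statistical Risk}\label{SecHard}

We finish by showing that one should not expect an analog of $\Delta^\sharp$ for $\gese$. An estimator is called \emph{efficient} if a randomized polynomial-time algorithm computes it from the data rounded to polynomially many bits. Its risk includes the average over its internal randomness. The planted clique conjecture asserts that, for $k=o(\sqrt n)$, no such algorithm distinguishes, with vanishing error probabilities, the random graph $\mathcal G(n,1/2)$ from the same graph with a clique added on $k$ random vertices. Neykov \cite{Ney} gave a conditional hardness result for estimating a whole vector over a convex body under Gaussian noise. Here the target is a single coordinate and the model set is a cylinder.

\begin{thm}\label{ThmHard}
For $m=\binom n2+1$, there are an explicit mean-zero log-concave noise and a hyperellipsoid $\cK\subseteq\bR^m$ with the following property, where $\La=\Id$ and $Q(f)=f_m$. If efficient estimators $\Delta_m$ satisfy $\gese_1(\Delta_m)\le m^{1/40}\inf_\Delta\gese_1(\Delta)$ for all large $n$, then the planted clique conjecture fails for $k=\lceil n^{2/5}\rceil$.
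\end{thm}

\begin{proof}
Identify $\bR^{m-1}$ with the symmetric $n\times n$ matrices with zero diagonal. Set
$$
\beta(t)=\rme^{-1/2}-\cos t,\qquad T(x)=\sum_{i<j<l}\beta(x_{ij})\beta(x_{jl})\beta(x_{il}),\qquad b=\frac T{8n}.
$$
Each row of $\nabla^2T$ has absolute sum at most $8n$, so both functions $\|x\|_2^2/2\pm b(x)$ are convex. Let $e=(g,b(g)+\zeta)$, where $g$ is standard Gaussian and $\zeta$ is an independent standard Laplace variable. This noise has mean zero. Its potential $\|x\|_2^2/2+|t-b(x)|$ is a maximum of two convex functions, hence is convex. Let $\cK=\{(\theta,q):\|\theta\|_2\le k,\ q\in\bR\}$.

Fix $\theta$ with $\|\theta\|_2\le k$. Applying $\beta$ to the off-diagonal entries, write $Y=\beta(\theta+g)=M+W$, where $M_{ij}=\rme^{-1/2}(1-\cos\theta_{ij})$ is the mean. Then $0\le M_{ij}\le2$ and $\sum_{i,j}M_{ij}\le k^2$, while the $W_{ij}$, $i<j$, are independent, centered, and bounded by $2$. Put
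$$
t(\theta)=\tr(M^3)/6,\qquad D=T(\theta+g)-T(g)-t(\theta).
$$
Expanding the products writes $D$ as a sum of orthogonal terms, indexed by single edges, pairs of adjacent edges, and triangles. The total variances of these three groups are at most $C\|M^2\|_F^2$, $Cn\|M\|_F^2$, and $Cn\|\theta\|_2^2$. The last bound uses $\bE[(W_{ij}-\beta(g_{ij}))^2]\le\theta_{ij}^2$. Therefore
\begin{equation}\label{Fluct}
\bE|D|\le C(k^2+k\sqrt n)=o(n).
\end{equation}

{\em An accurate estimator.} Let $s=\lceil k^{8/7}\rceil$ and $\wh t=\max_{|S|=s}\tr(Y_S^3)/6$, where $Y_S$ denotes a principal submatrix. For every $S$, we have $\tr(M_S^3)/6\le t(\theta)$. If $S$ indexes the $s$ largest row sums $d_i$ of $M$, the deficit is at most $\sum_{i\notin S}d_i^2\le k^4/s$. Moreover, $|\tr(Y_S^3)-\tr(M_S^3)|\le12s^2\|W_S\|_{2\to2}$. Hoeffding's inequality, with a union bound over the sets $S$ and over nets of their unit spheres, gives $\bE\max_{|S|=s}\|W_S\|_{2\to2}\le C\sqrt{s\ln n}$. Hence $\bE|\wh t-t(\theta)|\le Ck^{20/7}\sqrt{\ln n}$. Given the data $(x,y_m)$, the estimator $y_m-b(x)+\wh t/(8n)$ has error $\zeta+(\wh t-t(\theta)-D)/(8n)$. It follows that
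\begin{equation}\label{InfoUB}
\inf_\Delta\gese_1(\Delta)\le Cn^{1/7}\sqrt{\ln n}.
\end{equation}

{\em The reduction.} We convert edges into Gaussian variables as in \cite{MW,BBH}. Let $\eta=1/\ln n$ and let $P_1$ be the law $\mathcal N(\eta,1)$ conditioned on $(-\infty,1/(2\eta)]$. For large $n$, we have $P_1\le2\,\mathcal N(0,1)$, so $P_0=2\,\mathcal N(0,1)-P_1$ is a probability law. Given a graph, draw $x_{ij}$ from $P_1$ if $ij$ is an edge and from $P_0$ otherwise. Then feed $(x,b(x)+\zeta)$ to $\Delta_m$. By rejection sampling, the rounded input can be generated in polynomial time with total variation error $o(1)$.

For $\mathcal G(n,1/2)$, the input is distributed as the data for $f=0$. For a clique planted on a set $S$, the law of $x$ is within $o(1)$ in total variation of that of $\theta+g$, where $\theta$ equals $\eta$ on the edges inside $S$ and zero elsewhere. Let
$$
q=\frac{t(\theta)}{8n}\asymp\frac{n^{1/5}}{(\ln n)^6},
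$$
which does not depend on $S$. The data for $f=(\theta,q)\in\cK$ are $(\theta+g,\ b(\theta+g)+\zeta-D/(8n))$. Shifting a Laplace variable by $a$ changes its law by at most $|a|$ in total variation. So, by \eqref{Fluct}, our input is within $o(1)$ of these data.

Finally, \eqref{InfoUB} gives $\gese_1(\Delta_m)\le Cn^{1/20+1/7}\sqrt{\ln n}=o(q)$. By Markov's inequality, comparing the output of $\Delta_m$ with $q/2$ detects the clique with vanishing error probabilities.
\end{proof}

\end{document}
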